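\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\elin}{e_{\rm lin}}
\newcommand{\eall}{e_{\rm all}}

\begin{document}
\title{The Memory--Sample Law of Linear Estimates\\ in Streaming Importance Sampling,\\ and When Nonlinear Estimates Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling estimates posterior integrals from $N$ independent samples with error of order $N^{-1/2}$. If the integrand has smoothness $s$ in dimension $p$, and $\alpha=s/p$, then reweighting a stored sample lowers the error to $N^{-1/2-\alpha}$. We ask how much of this gain survives when the samples arrive in a stream and the memory has size $B$. For estimates that are weighted sums over the particles, we determine the answer for every smoothness, dimension and memory size. Up to logarithmic factors, the optimal error is
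$\min\{N^{-1/2}B^{-\alpha},(NB)^{-\alpha/2-1/4}\}$.
We then determine when weighted sums are the best use of memory. For $s\le p/2$, no algorithm with $B$ bits does better. For every $s>p/2$, a nonlinear algorithm does better by a power of $N/B$. Thus limited memory separates linear from nonlinear integration, although their rates agree when memory is unlimited. At every smoothness, any algorithm that attains the rate $N^{-1/2-\alpha}$ needs nearly $N$ bits.
\end{abstract}

\section{Introduction}
Bayesian inference requires integrals against a posterior distribution that is known only up to a constant. Importance sampling (IS) approximates them by weighted sums over $N$ samples from a proposal, with error of order $N^{-1/2}$ \cite{agapiou}. This rate is not the limit of what the samples contain. Control functionals \cite{oates}, black-box importance weights \cite{liulee} and nearest-neighbor rules \cite{leluc} all exploit smoothness to converge faster. For integrands of smoothness $s$ in dimension $p$, the best possible rate is $N^{-1/2-\alpha}$ with $\alpha=s/p$ \cite{bakhvalov}, and weighted sums over independent samples attain it \cite{krieg,leluc}. These methods keep the sample, or a constant fraction of it, in memory.

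Koppel, Bedi, Sadler and Elvira \cite{koppel} posed the question of how accuracy and memory trade off when the samples are streamed. Their algorithm maintains a finite dictionary of weighted particles, and they bound the error caused by compressing the IS estimate onto it. Such a bound describes one algorithm, and takes the IS estimate as its benchmark. Our goal is the tradeoff itself: the smallest error that $N$ streamed samples and a memory of size $B$ allow.

{\noindent\bf Contributions.} Define
\begin{equation}\label{eq:rho}
\rho(N,B)=\begin{cases}
N^{-1/2}B^{-\alpha}, & s\le p/2,\\
(NB)^{-\alpha/2-1/4}, & s\ge p/2.
\end{cases}
\end{equation}
For $B\le N$ this is the smaller of the two expressions. The following statements hold up to logarithmic factors.

We show that $\rho(N,B)$ is the optimal error of linear streaming estimates (Theorem \ref{thm:linear}). The class includes particle dictionaries, signed weights and online control variates. For $s>p/2$, the law says that $N$ streamed samples are worth exactly $\sqrt{NB}$ stored ones.

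We then show that linear estimates are optimal among all algorithms at every memory size if and only if $s\le p/2$ (Theorem \ref{thm:all}). In that range, we prove the lower bound $\rho(N,B)$ for arbitrary algorithms and every $B$. For each $s>p/2$, we construct an algorithm with error $\rho(N,B)(B/N)^{\eta}$, where $\eta>0$. Compare Smolyak's classical theorem that linear algorithms are optimal for linear functionals in the worst-case setting \cite{nw}. Our general lower bound also shows that the rate $N^{-1/2-\alpha}$ requires nearly linear memory for every $s$. We do not determine the exact exponent of nonlinear algorithms when $s>p/2$.

{\noindent\bf Additional Context.} The upper bound $N^{-1/2}M^{-\alpha}$ with $M$ control variates is known \cite{portier}, and it underlies the first branch of \eqref{eq:rho}. Streaming kernel thinning \cite{shetty} aims to preserve the Monte Carlo rate with few points. Memory bounds are known for one-pass estimation of an entire regression function \cite{quan}; see \cite{berg} for a survey of inference with limited memory. In our problem the answer is a single number, so its description length gives no useful bound.

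The closest lower bounds that we know concern the random-query model of Raz and Zhan \cite{raz}, in which a program sees random coordinates of a Boolean string. They proved quadratic time--space tradeoffs for zero-error computation, and Dinur \cite{dinur} did so for bounded error. Our sweep is a continuous version of the memory-bounded coupon collector in \cite{raz}. An integral, however, can be estimated well by averaging, without collecting any coupon, so our lower bounds must treat all spatial scales together. We also borrow stratified rules from \cite{haber}, the idea of dithered residues decoded with side information from \cite{zamir}, and the idea of testing an error against a prior score from the van Trees inequality \cite{gill}. Lemma \ref{lem:bilinear} is a relative of the communication bounds in \cite{hadar,barnes}.

\section{Elements of Streaming Integration}\label{sec:model}
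Let $q=\tilde q/Z$ be the posterior, $\pi$ the proposal, and $g=\tilde q/\pi$ the importance weight. We work in coordinates in which $\pi$ is uniform on $\X=[0,1)^p$. The posterior mean of a test function $\phi$ is
\[
I(\phi)=\frac{1}{Z}\int_\X\phi g,\qquad Z=\int_\X g .
\]
Let $\|\cdot\|_s$ denote the H\"older norm of order $s>0$. It controls the derivatives up to order $\lceil s\rceil-1$, and the H\"older constants of the highest ones with exponent $s-\lceil s\rceil+1$. Suppose that $\|g\|_s,\|\phi\|_s\le1$ and $Z\ge z_0>0$. After the estimate of $Z$ is clipped at $z_0$, the error of the ratio is at most a constant times the sum of the errors of the two integrals. Conversely, $I(\phi)=\int\phi$ when $g\equiv1$. So the problem is to estimate $\int f$, for $\|f\|_s\le1$, from the stream
\[
(x_t,f(x_t)),\qquad t=1,\dots,N,
\]
where the $x_t$ are independent and uniform on $\X$. As in \cite{koppel}, the algorithm does not control where the samples fall. Its error is $\sup_{\|f\|_s\le1}(\E(T-\int f)^2)^{1/2}$, where $T$ is its output.

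All maps below are measurable. They may depend on $N$, on $t$, and on an independent random seed that is not charged to memory.

\begin{definition}
An \emph{estimator with memory $B$} keeps a state
$S_t=A_t(S_{t-1},x_t,f(x_t))\in\{0,1\}^B$, with $S_0$ fixed, and outputs a function of $S_N$. The infimum of the errors of such estimators is $\eall(N,B)$.
\end{definition}

\begin{definition}\label{def:linear}
A \emph{linear estimator with memory $B$} keeps a state $S_t=A_t(S_{t-1},x_t)\in\{0,1\}^B$ and real registers
\[
\mathbf r_t=L_t(S_{t-1},x_t)\,\mathbf r_{t-1}+\mathbf c_t(S_{t-1},x_t)f(x_t)\in\R^B,
\]
with $S_0$ fixed and $\mathbf r_0=0$. It outputs the first entry of $\mathbf r_N$, which has the form $\sum_t w_tf(x_t)$. We require $|w_t|\le N^{c_0}$ on all inputs, for an arbitrary fixed $c_0\ge1$. The infimum of the errors of such estimators is $\elin(N,B)$.
\end{definition}

The weights $w_t$ may be signed and may depend on later samples. For a fixed $g$, the algorithm of \cite{koppel} with $M$ particles and words of $O(\log N)$ bits is linear in $\phi$, with $B=O(M\log N)$. Its state holds the dictionary and its weights, and its registers hold the values of $\phi$ on the dictionary.

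\section{Sweeping the Sample Space}\label{sec:alg}
We describe a linear and a nonlinear algorithm, both assembled from one local operation. Throughout, $c$, $C$, $\lesssim$ and $\asymp$ involve constants depending only on $s,p,c_0$. The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ also hide powers of $\log N$. Set $\theta=\min(s,1)$.

\subsection{Probing a Cell}
When $n$ is a power of $2^p$, an \emph{$n$-cell} is one of the $n$ congruent dyadic cubes that partition $\X$. Let $D$ be the dimension of the space of polynomials of degree less than $s$. Fix $D$ disjoint congruent \emph{node boxes} in $\X$ such that any choice of one point per box is unisolvent for this space, with uniformly bounded Lagrange basis. Small cubes around a unisolvent set have this property. Every cell receives rescaled copies of the boxes.

To \emph{probe} an $n$-cell, wait for one sample in each node box in turn, and form the interpolant $P$ of $f$. Then wait for $R$ more samples in the cell, and return the polynomial
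\[
\hat f=P+\text{(the mean of $f-P$ over these $R$ samples)}.
\]
Subtracting a Taylor polynomial of $f$ and using equivalence of norms on polynomials gives, for $x,y$ in the cell,
\begin{align}
|(f-\hat f)(x)|&\le C_0n^{-\alpha},\label{eq:sup}\\
|(f-\hat f)(x)-(f-\hat f)(y)|&\lesssim|x-y|^\theta n^{-(s-\theta)/p}.\label{eq:holder}
\end{align}
Conditioning on $P$ shows that
\begin{equation}\label{eq:var}
\E\int_{\rm cell}(\hat f-f)=0,\qquad
\Var\int_{\rm cell}\hat f\lesssim\frac{n^{-2-2\alpha}}{R}.
\end{equation}
Each of the $D+R$ waits is geometric, with success probability at least $c/n$.

Both algorithms run $k$ \emph{threads} in parallel, one in each $k$-cell. On an infinite stream, the threads receive independent sequences of points. An accepted point is uniform on the awaited set, independently of the past and of the waiting time. We may therefore regard the outcomes of all probes as independent and drawn in advance, including those of probes that are never executed.

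A thread stores $O(1)$ numbers. Rounding them to $O(\log N)$ bits changes the outputs below by at most $N^{-\alpha-1}$, since these are Lipschitz in the stored numbers with constants polynomial in $N$. So the memory is $O(k\log N)$, and we ignore rounding.

\subsection{A Linear Sweep}
Algorithm \ref{alg:sweep} is linear, and its weights have bounded total absolute value. It holds a dictionary of at most $kD$ particles. For $n=k$ the dictionary is fixed once it is filled. For $n>k$ it moves across $\X$.

\begin{algorithm}[h]
\caption{Linear Sweep}\label{alg:sweep}
\begin{algorithmic}
\REQUIRE Powers $k\le n$ of $2^p$, and an integer $R\ge1$.
\FOR{each thread, in parallel}
\STATE Probe its $n/k$ $n$-cells one after another.
\STATE After each probe, add $\int_{\rm cell}\hat f$ to a common sum $T$.
\ENDFOR
\RETURN $T$, when the stream ends.
\end{algorithmic}
\end{algorithm}

\subsection{A Staircase Sweep}
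A sweep has time for about $n=\sqrt{Nk}$ cells. To reach a finer resolution $m=nG$, we split each function value into a staircase part and a small periodic residue. Let $\sigma=2C_0n^{-\alpha}$ and $\tau=\sigma G^2$. Let $\psi$ be the continuous function with $\psi(0)=0$ that has slope $G^2$ on the \emph{ramps} $[i\tau,i\tau+\sigma]$, $i\in\mathbb Z$, and slope zero elsewhere. The residue $H(y)=y-\psi(y)$ has period $\tau$, and $|H|\le\tau$.

Let $z_j$ range over the centers of the node boxes of all $m$-cells, and let $\omega_j=O(1/m)$ be their interpolatory quadrature weights. The seed supplies independent dithers $u_j$, uniform on $[0,\tau)$. Given a resolution $\ell$ with $k\le\ell\le n$, let $U_j$ be the cube of volume $ck/(m\ell)$ centered at $z_j$. For small $c$, it lies in the node box of $z_j$.

\begin{algorithm}[h]
\caption{Staircase Sweep (all probes use $R=1$)}\label{alg:stair}
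\begin{algorithmic}
\REQUIRE Powers $k\le\ell\le n\le m$ of $2^p$; $K=n^2/(k\ell)$.
\STATE Each thread performs both loops, adding to a common $T$.
\FOR{each of its $n$-cells}
\STATE Probe it, and call the result $P_0$.
\FOR{each $m$-cell inside it}
\STATE If $P_0(z_j)+u_j$ is within $\sigma$ of a ramp for some node $z_j$ of the $m$-cell, probe the $m$-cell and call the result $P_1$. Otherwise set $P_1=P_0$.
\STATE Add $\omega_j[\psi(P_1(z_j)+u_j)-u_j]$ for each of its nodes.
\ENDFOR
\ENDFOR
\FOR{$K$ repetitions}
\STATE Wait for a sample $x$ in any of the thread's cubes $U_j$.
\STATE Probe the $\ell$-cell containing $x$, and call the result $P_2$.
\STATE Set $\tilde f_j=f(x)+P_2(z_j)-P_2(x)$.
\STATE Add $\frac{Dm}{kK}\,\omega_jH(\tilde f_j+u_j)$.
\ENDFOR
\RETURN $T$ clipped to $[-1,1]$, when the stream ends.
\end{algorithmic}
\end{algorithm}

Since $\psi$ is mostly flat, the first loop of Algorithm \ref{alg:stair} needs few fine probes. Since $H$ is small, the second loop can estimate its sum by sampling nodes at random. This is fast because the stream selects the node, and the surroundings of the node are examined only afterwards.

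\section{Balancing Samples and Memory}\label{sec:main}
We now show that Algorithm \ref{alg:sweep} is optimal among linear estimators, and then compare it with arbitrary ones.

\subsection{Assumptions and Technical Conditions}
\begin{assumption}\label{as:range}
$N$ is sufficiently large, and $C\log N\le B\le N$ for a sufficiently large constant $C$.
\end{assumption}

Order $\log N$ bits are needed just to express an answer of polynomial accuracy. At $B=N$, \eqref{eq:rho} already equals the rate with unlimited memory.

The lower bounds use periodic tensor-product B-splines of a fixed order $r>s+1$ \cite{schumaker}. At a level $l$ with $2^l\ge2r$, there are $n_l=2^{pl}$ splines $b_v\ge0$, indexed by $v\in\Lambda_l$. They have the following standard properties.
\begin{itemize}
\item $\sum_vb_v=1$ and $\int b_v=1/n_l$.
\item $b_v$ vanishes outside a periodic cube $Q_v$ of volume $r^p/n_l$, and each point lies in $r^p$ of these cubes.
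\item $\|\sum_v\gamma_vb_v\|_s\lesssim n_l^{\alpha}\max_v|\gamma_v|$.
\item $b_v=\sum_{w\in\Lambda_{l+1}}a_{vw}b_w$, where $a_{vw}\ge0$, $\sum_va_{vw}=1$, and $Q_w\subset Q_v$ whenever $a_{vw}>0$.
\end{itemize}

Our first lemma says that later samples can influence earlier weights only through a few bits. In both lemmas of this section, the seed is fixed.

\begin{lemma}\label{lem:labels}
For a linear estimator with memory $B$, there are variables $\mathbf y_t$ and weights $\tilde w_t$ with the following properties.
\begin{enumerate}
\item $\mathbf y_N$ is constant, and $(\mathbf y_{t-1},\tilde w_t)$ is a function of $(S_{t-1},x_t,\mathbf y_t)$.
\item The \emph{label} $(S_t,\mathbf y_t)$ takes at most $e^{b}$ values, where $b\asymp B\log N$.
\item $\sum_t|w_t-\tilde w_t|\le N^{-\alpha-1}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $\mathbf y\in\R^B$, let $w^t(\mathbf y)\in\R^t$ be the coefficients of $f(x_1),\dots,f(x_t)$ in $\langle\mathbf y,\mathbf r_t\rangle$. They satisfy
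\[
w^t(\mathbf y)=\big(w^{t-1}(L_t^\top\mathbf y),\ \langle\mathbf c_t,\mathbf y\rangle\big).
\]
Let $|\mathbf y|_{t,S}$ be the supremum of $\|w^t(\mathbf y)\|_\infty$ over all $x_1,\dots,x_t$ that lead to the state $S$. This is a seminorm on the subspace where it is finite, and
\begin{equation}\label{eq:contract}
|L_t^\top\mathbf y|_{t-1,S_{t-1}}\le|\mathbf y|_{t,S_t}.
\end{equation}
Put $\delta=N^{-\alpha-3}$. For each $(t,S)$, the ball of radius $N^{c_0}$ contains a $\delta$-net of itself with at most $(1+2N^{c_0}/\delta)^B$ points.

Let $\mathbf y_N$ be the first coordinate vector, which lies in the ball for $(N,S_N)$. Recursively, set $\tilde w_t=\langle\mathbf c_t,\mathbf y_t\rangle$, and let $\mathbf y_{t-1}$ be the first point of the net for $(t-1,S_{t-1})$ within $\delta$ of $L_t^\top\mathbf y_t$. It exists by \eqref{eq:contract}. Each rounding changes each earlier weight by at most $\delta$, so the total change is at most $N^2\delta$.
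\end{IEEEproof}

Write $\nu=\sum_t\tilde w_t\delta_{x_t}$. A particle can carry a large weight without adding variance only if the estimator attends to its neighborhood. The next lemma limits the number of such particles at each resolution.

\begin{lemma}\label{lem:bad}
Let $N$ be a power of two, and let $n=n_l$ satisfy $8r^{2p}\le n\lesssim N\log N$. There is a random set $\cB_l\subset\{1,\dots,N\}$ with
\begin{align}
\E|\cB_l|&\lesssim Nb\log N/n,\label{eq:count}\\
\E\sum_{t\notin\cB_l}\tilde w_t^2&\lesssim\log N\sum_{v\in\Lambda_l}\Var\nu(b_v).\label{eq:energy}
\end{align}
\end{lemma}

\begin{IEEEproof}
We split time into dyadic blocks of length $m\le m_*$. Here $m_*\le N$ is the largest power of two for which $\mu_m:=4r^{2p}m/n$ is at most $1/2$. Let $X_v(J)$ count the samples of block $J$ in $Q_v$.

\emph{Step 1: a volume estimate.} Suppose that the samples of a block are jointly uniform on a set $A\subset\X^m$ of volume $e^{-h}$, and put $\lambda_v=\E_AX_v$. For $V\subset\Lambda_l$, let $X$ count the samples in $\bigcup_{v\in V}Q_v$. Jensen's inequality gives
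\[
\E_AX\le\log\E_Ae^X\le h+2r^pm|V|/n.
\]
Hence $\sum_{v\in V}\lambda_v\le r^ph+\mu_m|V|/2$. Taking $V=\{v:\lambda_v\ge\mu_m\}$ yields
\begin{equation}\label{eq:heavy}
\sum_v\lambda_v\mathbf 1\{\lambda_v\ge\mu_m\}\le2r^ph .
\end{equation}
We apply this to random sets $A$ that contain the observed block and belong to a fixed family of size $e^{O(b)}$. A union bound gives $\Pr(h>y)\le e^{O(b)-y}$, so $\E h\lesssim b$.

\emph{Step 2: good particles.} Fix $m$ and condition on the labels at all block endpoints. This imposes one constraint per block: its forward and backward runs must agree with its two labels. The blocks are therefore conditionally independent, each uniform on a set determined by its two labels. Let $\lambda_v(J)$ be the conditional mean of $X_v(J)$.

The sum $\nu_J(b_v)=\sum_{t\in J}\tilde w_tb_v(x_t)$ depends only on the samples and labels of $J$. If $\lambda_v(J)<1/2$, it vanishes with conditional probability at least $1/2$. By Cauchy--Schwarz, its conditional second moment is then at most twice its conditional variance. Summing over the blocks of length $m$ gives
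\begin{equation}\label{eq:block}
\E\sum_J\nu_J(b_v)^2\,\mathbf 1\{\lambda_v(J)<\tfrac12\}\le2\Var\nu(b_v).
\end{equation}

For each $t$, choose $v=v(t)$ with $b_v(x_t)\ge r^{-p}$. Let $J=J(t)$ be the largest block of length at most $m_*$ that contains $t$ and has $X_v(J)=1$. The map $t\mapsto(J(t),v(t))$ is injective. Put $t$ in $\cB_l$ if $\lambda_v(J)\ge1/2$. Since $\nu_J(b_v)=\tilde w_tb_v(x_t)$, summing \eqref{eq:block} over $v$ and $m$ proves \eqref{eq:energy}.

\emph{Step 3: bad particles.} By \eqref{eq:heavy}, the expected number of $t\in\cB_l$ with $|J(t)|=m_*$ is $O(Nb/m_*)$, which is within the bound \eqref{eq:count}. For any other $t\in\cB_l$, the dyadic sibling of $J(t)$ also has a sample in $Q_{v(t)}$. It suffices to show, for siblings $J,J'$ of length $m$ in either order, that
\begin{equation}\label{eq:collide}
\E\sum_vX_v(J)X_v(J')\,\mathbf 1\{\lambda_v(J)\ge\tfrac12\}\lesssim\mu_mb .
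\end{equation}
Indeed, there are $N/m$ blocks of each of $O(\log N)$ lengths.

Condition on all samples outside $J\cup J'$, and reveal the labels in three rounds. First, the earlier block reveals the state at the midpoint. Second, the later block reveals its final state, which determines $\mathbf y$ at its end, and also reveals $\mathbf y$ at the midpoint. Third, the earlier block reveals $\mathbf y$ at its start. After each round, the two blocks are independent and uniform on sets to which Step 1 applies. Each round changes the law of only one block, and the final laws are those of Step 2.

Let $\lambda_v^i$ and $\lambda_v'^{\,i}$ be the conditional means of $X_v(J)$ and $X_v(J')$ after round $i$. Both start below $\mu_m$. If $\lambda_v(J)\ge1/2$, there is a first round $i$ in which one of them reaches $\mu_m$. The other is then still below $\mu_m$, and the conditional mean of $X_v(J)X_v(J')$ is $\lambda_v^i\lambda_v'^{\,i}$. So the left side of \eqref{eq:collide} is at most
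\[
\mu_m\sum_{i=1}^3\E\sum_v\Big[\lambda_v^i\mathbf 1\{\lambda_v^i\ge\mu_m\}
+\lambda_v'^{\,i}\mathbf 1\{\lambda_v'^{\,i}\ge\mu_m\}\Big].
\]
By \eqref{eq:heavy}, this is $O(\mu_mb)$.
\end{IEEEproof}

Combining Lemma \ref{lem:bad} across resolutions gives our first main result.

\begin{theorem}\label{thm:linear}
For every $s>0$ and $p\ge1$, under Assumption \ref{as:range},
\[
\elin(N,B)\approx\rho(N,B).
\]
Algorithm \ref{alg:sweep} attains the upper bound with $B$ bits in total, so also $\eall(N,B)\lessapprox\rho(N,B)$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Take $k\asymp\min\{B/\log N,\,N/\log^4N\}$, small enough to fit in memory. For a small constant $c_1$, take $k\le n\le\sqrt{c_1Nk}$ and $R=\lfloor c_1Nk/n^2\rfloor$. A thread needs $(n/k)(D+R)\le(D+1)c_1N/n$ successful waits, and each sample ends the current wait with probability at least $c/n$. By a Chernoff bound, all threads finish except with probability $ke^{-c'N/n}=N^{-\omega(1)}$. By \eqref{eq:var}, the mean squared error is therefore
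\[
O\big(n^{-1-2\alpha}/R\big)=O\big(n^{1-2\alpha}/(Nk)\big).
\]
Choose $n=k$ if $\alpha\le1/2$, and $n\asymp\sqrt{Nk}$ otherwise.

\emph{Lower bound.} By appending samples that are ignored, we may assume that $N$ is a power of two. Let $\varepsilon$ be the error of the rule $\nu$. It exceeds the error of the given estimator by at most $N^{-\alpha-1}$, which is negligible. Put $d_v=\nu(b_v)-1/n_l$ for $v\in\Lambda_l$. Testing on $f=cn_l^{-\alpha}\sum_v\pm b_v$ and averaging over the signs gives
\begin{equation}\label{eq:dv}
\sum_{v\in\Lambda_l}\E d_v^2\lesssim\varepsilon^2n_l^{2\alpha}.
\end{equation}
We apply Lemma \ref{lem:bad} for each seed and average.

Choose levels $l_0\le l_1$ with $n_{l_0}\asymp b$ and $n_{l_1}\asymp\sqrt{Nb\log N}$. The proof of Lemma \ref{lem:bad} bounds $\E|\cB_l|$ by $C(Nb\log N/n_l+b)$. So, taking the constant in $n_{l_1}$ large, we ensure $r^p\E|\cB_{l_1}|\le n_{l_1}/2$. Set $\cB_{l_0-1}=\{1,\dots,N\}$, which also satisfies \eqref{eq:count}. Every $t\notin\cB_{l_1}$ lies in $\cB_{l-1}\setminus\cB_l$ for some $l_0\le l\le l_1$. Cauchy--Schwarz, \eqref{eq:count}, \eqref{eq:energy} and \eqref{eq:dv} give
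\begin{align}
\E\sum_{t\notin\cB_{l_1}}|\tilde w_t|
&\le\sum_{l=l_0}^{l_1}\Big(\E|\cB_{l-1}|\cdot\E\sum_{t\notin\cB_l}\tilde w_t^2\Big)^{1/2}\nonumber\\
&\lessapprox\varepsilon\sqrt{NB}\max_{l_0\le l\le l_1}n_l^{\alpha-1/2}.\label{eq:mass}
\end{align}

On average, at least half of the cubes $Q_v$, $v\in\Lambda_{l_1}$, contain no sample indexed by $\cB_{l_1}$. Each such cube satisfies
\[
1/n_{l_1}\le\sum_{t\notin\cB_{l_1}}|\tilde w_t|b_v(x_t)+|d_v|.
\]
Sum over these cubes and take expectations. By \eqref{eq:dv} and \eqref{eq:mass},
\[
1\lessapprox\varepsilon\Big[\sqrt{NB}\max_{l_0\le l\le l_1}n_l^{\alpha-1/2}+n_{l_1}^{\alpha+1/2}\Big].
\]
The maximum is attained at an endpoint, where $n_{l_0}\approx B$ and $n_{l_1}\approx\sqrt{NB}$. So the bracket is $\approx1/\rho(N,B)$.
\end{IEEEproof}

For example, take $s=p$. Plain IS has error $N^{-1/2}$, the best linear estimate with logarithmic memory has error $N^{-3/4}$, and the best estimate from a stored sample has error $N^{-3/2}$. We next ask whether a different use of the same memory can do better.

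\begin{theorem}\label{thm:all}
Under Assumption \ref{as:range}, the following hold.
\begin{enumerate}
\item[(i)] For every $s>0$,
\[
\eall(N,B)\gtrapprox\min\{N^{-1/2}B^{-\alpha},\ N^{-\alpha}B^{-1/2}\}.
\]
In particular, $\eall(N,B)\approx\elin(N,B)$ if $s\le p/2$.
\item[(ii)] If $s>p/2$, then
\[
\eall(N,B)\lessapprox(B/N)^\eta\,\elin(N,B),
\]
where $\eta=\theta\min(1,2\alpha-1)/(4p+20s)>0$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:lower} and \ref{app:upper}. By part (i), error $\lessapprox N^{-1/2-\alpha}$ forces $B\gtrapprox N$ at every smoothness. The storage used by the rate-optimal methods of \cite{krieg,leluc} is thus necessary, up to logarithms. By part (ii), when $s>p/2$ and $B\le N^{1-\delta}$ for a fixed $\delta>0$, every linear estimator is polynomially suboptimal. We have not optimized $\eta$.

\section{Conclusions}
We determined, up to logarithms, how the error of weighted particle estimates depends on the length of the stream and the size of the memory. For $s\le p/2$, a fixed dictionary of control variates is optimal among all algorithms. For $s>p/2$, a moving dictionary is optimal among linear ones, and quantizing the function values gives a further polynomial gain. The size of the largest such gain remains open, as does the dependence of the constants on the dimension.

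\appendices
\section{Proof of Theorem \ref{thm:all}(i)}\label{app:lower}
We first bound what short messages reveal about an inner product. Call a random vector $U$ \emph{sub-Gaussian} if $\E e^{\langle a,U\rangle}\le e^{|a|^2/2}$ for all $a$. Standard Gaussian vectors have this property, as do vectors with independent centered entries in $[-1,1]$.

\begin{lemma}\label{lem:bilinear}
Let $(U,S)$ be independent of $\zeta$. Let $V$ be a function of $\zeta$, and let $S'$ be a function of $(S,\zeta)$. Suppose that $U$ and $V$ are sub-Gaussian, and that $S$ and $S'$ each take at most $e^b$ values. Then
\[
\E\big(\E[\langle U,V\rangle\mid U,S,S']\big)^2\le8b .
\]
\end{lemma}

\begin{IEEEproof}
The conditional expectation is $\langle U,M\rangle$, where $M=\E[V\mid S,S']$. Put $\Sigma_z=\E[MM^\top\mid S=z]$. Then $\Sigma_z\preceq\E VV^\top\preceq I$. By Jensen's inequality, any event $A$ satisfies $|\E[V\mid A]|^2\le2\log(1/\Pr A)$. Averaging over the values of $S'$ gives $\operatorname{tr}\Sigma_z\le2b$.

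For an independent standard Gaussian vector $\Xi$,
\begin{align*}
\E e^{U^\top\Sigma_zU/4}&=\E e^{\langle\Sigma_z^{1/2}\Xi,U\rangle/\sqrt2}\le\E e^{\Xi^\top\Sigma_z\Xi/4}\\
&=\det(I-\Sigma_z/2)^{-1/2}\le e^{\operatorname{tr}\Sigma_z/2}\le e^b.
\end{align*}
The quantity to be bounded equals $\E U^\top\Sigma_SU$. It is at most $4\log\sum_z\E e^{U^\top\Sigma_zU/4}\le8b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}(i)]
\emph{Step 1: the prior.} Choose levels $l_0\le L$ with $n_{l_0}\asymp B$ and $2N\le n_L\lesssim N$. With independent standard Gaussians $\xi_v$, put
\[
f=\sum_{l=l_0}^L\sigma_l\sum_{v\in\Lambda_l}\xi_vb_v,\qquad
\sigma_l=\frac{c\,n_l^{-\alpha}}{\log^2N}.
\]
Then $\|f\|_s\le1$ unless some $|\xi_v|>\log N$, an event of probability $N^{-\omega(1)}$.

Feed the estimator the first $N$ points of a unit-rate Poisson process on $\X\times[0,n_L)$, where the last coordinate is time. Adding a counter leaves $e^{O(B)}$ states. If fewer than $N$ points arrive, which has probability at most $e^{-cN}$, output zero. Clip the output $T$ to $[-1,1]$, and put
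\[
\Psi=\textstyle\int f-T,\qquad\varepsilon=(\E\Psi^2)^{1/2}.
\]
We may fix the seed so that $\varepsilon$ is at most the estimator's error plus $N^{-\omega(1)}$.

For $v\in\Lambda_l$, let $Y_v=\xi_v/\sigma_l$. Then $\operatorname{Cov}(Y_v,f(x))=b_v(x)$. For $l<L$, the Gaussian variable $Y_v-\sum_wa_{vw}Y_w$ is therefore independent of $f$. So for every bounded function $X$ of the Poisson process,
\begin{equation}\label{eq:refine}
\E[\Psi XY_v]=\sum_wa_{vw}\E[\Psi XY_w].
\end{equation}

For a space--time set $A$ of volume $|A|$, define
\[
\chi(A)=e^{|A|}\mathbf 1\{A\text{ contains no point}\},\quad u(A)=\chi(A)-1.
\]
Then $\E u(A)=0$, and for disjoint sets $A,A'$,
\begin{align}
u(A\cup A')&=u(A)+\chi(A)u(A')\nonumber\\
&=u(A)+u(A')+u(A)u(A').\label{eq:union}
\end{align}
For a power of two $m\le n_L$, split $[0,n_L)$ into windows $W$ of length $m$, and set
\[
\Gamma(l,m)=\sum_W\sum_{v\in\Lambda_l}\E[\Psi\,u(Q_v\times W)\,Y_v].
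\]
We compare $\Gamma(l,n_l)$ across levels. All sets $Q_v\times W$ below have volume at most $r^p$, so $u$ and $\chi$ are bounded.

\emph{Step 2: the endpoints.} If $Q_v$ never receives a point, then $T$ does not depend on $\xi_v$. Hence
\[
\E[\Psi\,\chi(Q_v\times[0,n_L))\,Y_v]=\textstyle\int b_v ,
\]
and these terms sum to $1$ over $v\in\Lambda_L$. By \eqref{eq:refine}, the sum $\sum_{v\in\Lambda_l}\E[\Psi Y_v]$ does not depend on $l$. Evaluating it at $l_0$ gives
\begin{equation}\label{eq:top}
|\Gamma(L,n_L)-1|\le\varepsilon\sqrt{n_{l_0}}/\sigma_{l_0}.
\end{equation}
At level $l_0$, the $n_L$ variables $u(Q_v\times W)Y_v$ are orthogonal. Therefore
\begin{equation}\label{eq:bottom}
|\Gamma(l_0,n_{l_0})|\lesssim\varepsilon\sqrt N/\sigma_{l_0}.
\end{equation}

\emph{Step 3: reduction to one window.} Let $F_W$ be a function of $\xi$ and the points in window $W$, with $\E[F_W\mid\xi]=0$. Let $S^-$ and $S^+$ be the states at the two ends of $W$, and put $\bar F_W=\E[F_W\mid\xi,S^-,S^+]$.

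Given $\xi$ and the states at all window endpoints, the law of the points in $W$ depends only on $(\xi,S^-,S^+)$. Thus $\E[\Psi F_W]=\E[\Psi\bar F_W]$. Moreover, $\bar F_W$ has mean zero given $\xi$ and the states up to the start of $W$. The $\bar F_W$ are therefore orthogonal, and
\begin{equation}\label{eq:orth}
\Big|\sum_W\E[\Psi F_W]\Big|\le\varepsilon\Big(\sum_W\E\bar F_W^2\Big)^{1/2}.
\end{equation}
To bound $\E\bar F_W^2$ from above, we may condition on more information.

\emph{Step 4: refining space.} By \eqref{eq:refine} and \eqref{eq:union}, the difference $\Gamma(l,n_l)-\Gamma(l+1,n_l)$ equals $\sum_W\E[\Psi F_W]$ with
\[
F_W=\sum_{v,w}a_{vw}\,\chi(Q_w\times W)\,u((Q_v\setminus Q_w)\times W)\,Y_w .
\]
Split the pairs with $a_{vw}>0$ into $O(1)$ classes, within each of which the cubes $Q_v$ are disjoint. We treat one class at a time.

Condition on the points in its sets $Q_w\times W$, and let $E$ be the set of those $w$ for which there is no such point. Condition also on all Gaussian coefficients except $\xi_E$. Only the terms with $w\in E$ remain. Apply Lemma \ref{lem:bilinear} with $U=\xi_E$, $S=S^-$ and $S'=S^+$, where $\zeta$ consists of the remaining points in the window. The vector $V$ is a constant multiple of the coefficients of the $Y_w$, which are independent, centered and bounded. No function value seen during $W$ depends on $\xi_E$, so $S'$ is a function of $(S,\zeta)$, as required. We obtain $\E\bar F_W^2\lesssim B/\sigma_{l+1}^2$.

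\emph{Step 5: merging windows.} For $n_l\le m<n_{l+1}$, write each window of length $2m$ as $W'\cup W''$, in time order. By \eqref{eq:union}, the difference $\Gamma(l+1,2m)-\Gamma(l+1,m)$ equals $\sum_W\E[\Psi F_W]$ with
\[
F_W=\sum_{v\in\Lambda_{l+1}}Y_v\,u(Q_v\times W')\,u(Q_v\times W'').
\]
Again split into classes of disjoint cubes, and condition on $\xi$ and $S^-$. Apply Lemma \ref{lem:bilinear} with
\[
U_v=\frac{Y_v\,u(Q_v\times W')}{C\max_{w\in\Lambda_{l+1}}|Y_w|},\qquad
V_v=\frac{u(Q_v\times W'')}{C}.
\]
Here $S$ is the state at the midpoint, $S'=S^+$, and $\zeta$ consists of the points in $W''$. This gives
\[
\E\bar F_W^2\lesssim B\,\E\max_wY_w^2\lesssim B\log N/\sigma_{l+1}^2.
\]

\emph{Step 6: summation.} One refinement and $p$ merges lead from $\Gamma(l,n_l)$ to $\Gamma(l+1,n_{l+1})$. Each involves $O(N/n_l)$ windows. By \eqref{eq:top}, \eqref{eq:bottom} and \eqref{eq:orth},
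\begin{align*}
1&\lesssim\varepsilon\Big[\frac{\sqrt N}{\sigma_{l_0}}+\sum_{l=l_0}^{L}\frac1{\sigma_l}\sqrt{\frac{NB\log N}{n_l}}\Big]\\
&\lessapprox\varepsilon\sqrt{NB}\,\max\{B^{\alpha-1/2},N^{\alpha-1/2}\}.
\end{align*}
This is the claimed bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:all}(ii)}\label{app:upper}
\begin{IEEEproof}
Take $k\asymp B/\log N$, small enough to fit in memory. We may assume that $N/k$ exceeds a large fixed power of $\log N$, since otherwise Theorem \ref{thm:linear} suffices. Run Algorithm \ref{alg:stair} with the powers of $2^p$
\[
n\asymp\sqrt{Nk},\quad G\asymp(N/k)^{\gamma},\quad m=nG,\quad\ell=n/G^5,
\]
where $\gamma=\theta/(2p+10s)$. Since $5\gamma<1/2$, we have $\ell\ge k$.

\emph{Running time.} A thread makes $n/k$ probes at resolution $n$. Given their outcomes, its $m/k$ fine cells are probed independently, each with probability at most $3D\sigma/\tau=3D/G^2$. The second loop makes $K$ repetitions. Each has mean duration $O(\ell)$, because the thread's cubes $U_j$ have total volume $cD/\ell$. The three mean durations are thus of order at most
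\[
\frac nk\cdot n,\qquad\frac{m}{kG^2}\cdot m,\qquad K\ell,
\]
and all three equal $n^2/k$. The counts $n/k$, $m/(kG^2)$ and $K$ are each $\gtrsim(N/k)^{2/5}$. Chernoff bounds for binomial and geometric sums show that every thread finishes within $Cn^2/k$ samples, except with probability $N^{-\omega(1)}$. We choose the constant in $n$ so that $Cn^2/k\le N$. Since the output is clipped, it remains to analyze $T$ on an infinite stream.

\emph{The first loop.} On each $m$-cell, let $\hat f$ be the outcome of its probe, whether or not the probe is executed. It is independent of the dithers. By \eqref{eq:sup}, $|P_0-\hat f|\le\sigma$. If the probe is skipped, then $\psi$ is constant between $P_0(z_j)+u_j$ and $\hat f(z_j)+u_j$. In either case we may replace $P_1$ by $\hat f$. The quadrature rule is exact for $\hat f$, so the first loop contributes
\[
\int\hat f-\sum_j\omega_jH(\hat f(z_j)+u_j).
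\]

\emph{The second loop.} The selected node is uniform among the $Dm/k$ nodes of the thread. Let $\bar H_j(u)$ be the mean of $H(\tilde f_j+u)$, given that node $j$ is selected. The second loop contributes $\sum_j\omega_j\bar H_j(u_j)+\Delta$, where $\Delta$ is centered given the dithers. It is a sum of $kK$ conditionally independent terms of size $O(\tau/(kK))$, so
\begin{equation}\label{eq:noise}
\E\Delta^2\lesssim\frac{\tau^2}{kK}\asymp\frac{n^{-2\alpha}G^4\ell}{n^2}=\frac{n^{-1-2\alpha}}{G}.
\end{equation}
Also, $|x-z_j|\lesssim(k/(m\ell))^{1/p}$ for $x\in U_j$. Applying \eqref{eq:holder} at resolution $\ell$ gives
\begin{equation}\label{eq:near}
|\tilde f_j-f(z_j)|\lesssim(k/m)^{\theta/p}\ell^{-\alpha}.
\end{equation}

\emph{The error.} Put $E_j=\bar H_j(u_j)-H(\hat f(z_j)+u_j)$. Then
\[
T-\int f=\int(\hat f-f)+\sum_j\omega_jE_j+\Delta .
\]
By \eqref{eq:var}, the first term has second moment $O(m^{-1-2\alpha})$, which is within the bound \eqref{eq:noise}.

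Given $\hat f$, the $E_j$ are independent. They are centered, because $H$ is periodic and $u_j$ is uniform over a period. The mean of $(H')^2$ over a period is $G^2-1$. Hence, for all $y,y'$,
\[
\E\big(H(y+u_j)-H(y'+u_j)\big)^2\le G^2(y-y')^2 .
\]
Together with \eqref{eq:sup}, \eqref{eq:near} and $\sum_j\omega_j^2\lesssim1/m$, this gives
\begin{align*}
\E\Big(\sum_j\omega_jE_j\Big)^2
&\lesssim\frac{G^2}{m}\Big[m^{-2\alpha}+(k/m)^{2\theta/p}\ell^{-2\alpha}\Big]\\
&\lesssim n^{-1-2\alpha}\Big[G^{1-2\alpha}+G^{1+10\alpha}(k/N)^{\theta/p}\Big].
\end{align*}
By the choice of $\gamma$, the last term in brackets is $O(1/G)$. The mean squared error is therefore
\[
O\big(n^{-1-2\alpha}\,G^{-\min(1,2\alpha-1)}\big).
\]
Finally, $n^{-1/2-\alpha}\approx\elin(N,B)$ by Theorem \ref{thm:linear}, and $\eta=\gamma\min(1,2\alpha-1)/2$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, ``Importance sampling: Intrinsic dimension and computational cost,'' \emph{Statist. Sci.}, vol. 32, 2017.
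\bibitem{oates} C. J. Oates, M. Girolami, and N. Chopin, ``Control functionals for Monte Carlo integration,'' \emph{J. R. Stat. Soc. B}, vol. 79, 2017.
\bibitem{liulee} Q. Liu and J. D. Lee, ``Black-box importance sampling,'' in \emph{AISTATS}, 2017.
\bibitem{leluc} R. Leluc, F. Portier, J. Segers, and A. Zhuman, ``Speeding up Monte Carlo integration: Control neighbors for optimal convergence,'' arXiv:2305.06151.
\bibitem{bakhvalov} N. S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{J. Complexity}, vol. 31, 2015 (Russian original, 1959).
\bibitem{krieg} D. Krieg, E. Novak, and M. Sonnleitner, ``Recovery of Sobolev functions restricted to iid sampling,'' arXiv:2108.02055.
\bibitem{koppel} A. Koppel, A. S. Bedi, B. M. Sadler, and V. Elvira, ``Nearly consistent finite particle estimates in streaming importance sampling,'' arXiv:1909.10279.
\bibitem{nw} E. Novak and H. Wo\'zniakowski, \emph{Tractability of Multivariate Problems, Volume I}. EMS, 2008.
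\bibitem{portier} F. Portier and J. Segers, ``Monte Carlo integration with a growing number of control variates,'' \emph{J. Appl. Probab.}, vol. 56, 2019.
\bibitem{shetty} A. Shetty, R. Dwivedi, and L. Mackey, ``Distribution compression in near-linear time,'' arXiv:2111.07941.
\bibitem{quan} M. Quan and Z. Lin, ``Optimal one-pass nonparametric estimation under memory constraint,'' arXiv:2208.08668.
\bibitem{berg} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225.
\bibitem{raz} R. Raz and W. Zhan, ``The random-query model and the memory-bounded coupon collector,'' in \emph{ITCS}, 2020.
\bibitem{dinur} I. Dinur, ``Time-space lower bounds for bounded-error computation in the random-query model,'' ECCC Report TR23-084, 2023.
\bibitem{haber} S. Haber, ``Stochastic quadrature formulas,'' \emph{Math. Comp.}, vol. 23, 1969.
\bibitem{zamir} R. Zamir, S. Shamai, and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
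\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100.
\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{schumaker} L. L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.
\end{thebibliography}
\end{document}
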